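# Limits of Support Recovery in Sparse PCA with Incomplete Noiseless Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many entries of a noiseless symmetric matrix may be missing before the support of its sparse leading eigenvector becomes hard to find. The matrix has order $d$, arbitrary rank, bounded entries, an $s$-sparse leading eigenvector and a spectral gap of order $s$. Each entry is observed with probability $p$. We show that the semidefinite program studied by Lee, Song and Honorio can fail for every penalty once $1-p$ reaches order $s^2/d$, and that this order is sharp. We then give a different algorithm that recovers the support in time $d^{O(p^{-1}\log(2/p))}$ whenever $p\gtrsim(\log d)/s$. This is polynomial for every constant $p$, even when $s\ll\sqrt d$. Finally, we prove a lower bound with the same exponent for local statistics, and planted clique hardness when $p=d^{-\epsilon}$.

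## 1 Introduction

Sparse principal component analysis (PCA) seeks the few variables that carry the leading eigenvector of a symmetric matrix $M^*\in\mathbb R^{d\times d}$. If $M^*$ is known exactly, one eigendecomposition finds this support $J$. We study how the problem changes when entries are missing at random and the observed ones remain exact.

Lee, Song and Honorio (2022) proposed filling the missing entries with zeros. To the resulting matrix $M$ they apply the semidefinite program (SDP) of d'Aspremont et al. (2007):

$$
\hat X\in\underset{X\succeq0,\ \mathrm{tr}(X)=1}{\arg\max}\ \langle M,X\rangle-\rho\|X\|_{1,1},\qquad \hat J=\mathrm{supp}(\mathrm{diag}(\hat X)).\tag{1}
$$

They give sufficient conditions for $\hat J=J$. In their least favorable scenario, which has $s=|J|=O(\log d)$ and incoherent off-support blocks, the conditions require $1-p=o(1/d)$. Their evidence for tightness is numerical. This leaves open whether the need for nearly complete data comes from the proof, from the SDP, or from the problem.

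Other results do not settle the question. Lee, Song and Honorio (2023) allow general observation patterns, but require the spectral norm of the off-support block to be at most of the order of the gap. Lei and Vu (2015) require a small entrywise perturbation. Kundu et al. (2015) pay for the spectral norm of the sampling error, and Lounici (2013) treats missing coordinates of independent samples. Known limits of the SDP (Krauthgamer et al., 2015), of combinatorial methods (Kumar et al., 2026) and of all efficient methods (Berthet and Rigollet, 2013; Brennan et al., 2018) concern noisy, complete data.

In Section 3, we obtain the following picture for $\log d\lesssim s\ll\sqrt d$.

| Method | Sufficient | Insufficient |
|---|---|---|
| SDP (1), small cross block, $p\ge1/2$ | $1-p\le cs^2/d$ | $1-p\ge Cs^2/d$ |
| Polynomial time | any constant $p>0$ | $p=d^{-\epsilon}$, assuming planted clique |
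| Unlimited time | $p\ge C(\log d)/s$ | $p\le(\log s)/(2s)$ (standard) |

Thus a guarantee for the SDP cannot in general tolerate a missing fraction above order $s^2/d$, while another efficient method tolerates 99% missing entries. The latter may be unexpected. At constant $p$, the sampling error can have spectral norm of order $\sqrt d\gg s$, as in planted clique instances that are believed to be hard. Our algorithm uses the upper bound on the spectrum of $M^*$ to remove most of this error.

## 2 Preliminaries

### 2.1 Notation

We write $A_{I,I'}$ for a submatrix and $\circ$ for the entrywise product. The norms $\|A\|_2$ and $\|A\|_F$ are the spectral and Frobenius norms. The entrywise $\ell_\infty$ and $\ell_1$ norms are $\|A\|_{\max}$ and $\|A\|_{1,1}$, and $\|A\|_{2,\infty}$ is the largest Euclidean norm of a column. The all-ones vector is $\mathbf 1$.

The parameters $\beta,\gamma,\tau\in(0,1]$ are fixed, and $d$ is sufficiently large. Positive constants $c,C$ may depend on these parameters and may change between occurrences. Convex programs and matrix decompositions are needed only to inverse-polynomial accuracy, so we treat them as exact.

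### 2.2 Model

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M^*$, and let $u$ be its unit leading eigenvector.

**Definition 1.** For $s\le d/2$, the class $\mathcal M(d,s,\gamma,\tau)$ consists of the symmetric matrices for which $J=\mathrm{supp}(u)$ has size $s$ and

$$
\|M^*\|_{\max}\le1,\qquad \lambda_1-\lambda_2\ge\gamma s,\qquad \min_{i\in J}|u_i|\ge\tau/\sqrt s .
$$

As in Lee et al. (2022), the matrix may be indefinite and may have any rank.

**Incomplete observation.** We observe a symmetric mask $\delta$ and the matrix $M=\delta\circ M^*$. The entries $\delta_{ij}$, $i\le j$, are independent $\mathrm{Ber}(p)$ variables. This is the noiseless setting of Lee et al. (2022). Algorithms are given $s,p,\gamma,\tau$.

## 3 Main Results

We begin with the SDP. To prove failure, we build a feasible matrix from the sampling error, in the manner of Juhász (1982). To prove success, we use a primal-dual witness, as do Lei and Vu (2015) and Lee et al. (2022). The proofs are in Appendices A and B.

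**Theorem 1.** *Let $M^*\in\mathcal M(d,s,\gamma,\tau)$ and $s\ge C\log d$. Let $N$ be $M^*_{J^c,J^c}$ with its diagonal set to zero. Each statement below holds with probability $1-O(1/d)$.*

*(a) Suppose that*
$$\|N\|_F\ge\beta(d-s),\qquad \|M^*_{J,J}\|_{\max}\le\beta/4,\qquad p(1-p)\ge Cs^2/d.$$
*Then, simultaneously for all $\rho\ge0$, problem (1) has an optimal solution with $\hat J\ne J$.*

*(b) Suppose that $p\ge1/2$, $1-p\le cs^2/d$, $0<\rho\le c$ and $\|M^*_{J^c,J}\|_{\max}\le\rho$. Then (1) has a unique solution, and $\hat J=J$.*

Both parts apply to the following example, on which the failure is complete.

**Corollary 1.** *Let $C\log d\le s\le d/2$, and set*
$$M^*_{J,J}=\tfrac15\mathbf 1\mathbf 1^\top,\qquad M^*_{J^c,J}=0,\qquad M^*_{J^c,J^c}=2I-\mathbf 1\mathbf 1^\top .$$
*The following hold with probability $1-O(1/d)$. If $p\ge1/2$ and $1-p\le cs^2/d$, then $\hat J=J$ for small $\rho>0$. If $p(1-p)\ge Cs^2/d$, then $\hat J\cap J=\emptyset$ for every $\rho\ge0$ and every optimal solution.*

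**Conditions on the true matrix.** Lee et al. (2022) argue informally that incoherence outside the support is harmful. Theorem 1(a) proves a version of this claim. In the example, their coherence parameters $\mu_0,\mu_1,\mu_3$ are asymptotically minimal. For $s^2\le d$, their Theorem 1 gives recovery on it when $1-p\le cs^2/(d\log d)$. That theorem can therefore be improved here by a factor of order $\log d$, and by no more. Their Corollary 1 also assumes small off-support entries, so it does not cover the example.

We next recover the support on the whole class. Since $sI-M^*\succeq0$, each row of $M^*$ can be learned by kernel regression, with an estimate of $sI-M^*$ as the kernel. Iterating reduces the spectral norm of the sampling error to $O(s/p)$. We remove the remaining factor by guessing a few support coordinates. Such guessing goes back to Alon et al. (1998), and was used for sparse PCA by Ding et al. (2024) and Novikov (2023). The algorithm and proof are in Appendix C.

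**Theorem 2.** *If $p\ge C(\log d)/s$, there is a randomized algorithm with running time*
$$d^{\,O(p^{-1}\log(2/p))}$$
*that outputs $J$ with probability $1-O(1/d)$ for every $M^*\in\mathcal M(d,s,\gamma,\tau)$.*

No condition on the cross block $M^*_{J^c,J}$ is needed. For $s=d^{\Omega(1)}$, the range of $p$ is optimal up to a constant. Indeed, when $p\le(\log s)/(2s)$, some row of $M^*_{J,J}$ is entirely unobserved with high probability, which is the standard obstruction even in rank one.

Our last two results limit improvements in running time. The first uses a form of the low-degree method (Hopkins, 2018; Kunisky, 2024).

**Definition 2.** A statistic is *$v$-local* if it equals $\sum_{V\subseteq[d],\,|V|\le v}f_V$, where $f_V$ is an arbitrary function of $(\delta_{V,V},M_{V,V})$.

Such a sum has $d^{O(v)}$ terms. Every polynomial of degree at most $v/2$ in the data is $v$-local.

**Theorem 3.** *Let $\gamma<1$, let $s\le\sqrt d$ be even, and let $C(\log d)/s\le p\le1/2$. There are distributions $\mathbb P,\mathbb Q$ for $M^*$ with the following properties.*

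*(a) Under $\mathbb P$, $M^*\in\mathcal M(d,s,\gamma,1)$ with probability $1-o(1)$.*

*(b) Any estimator that recovers $J$ on this class with probability $1-o(1)$ gives, in $O(s^2)$ further operations, a test between $\mathbb P$ and $\mathbb Q$ with vanishing error.*

*(c) Every $v$-local statistic $f$ with $v\le p^{-1}\log(1/p)$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\sqrt{p\,\mathrm{Var}_{\mathbb Q}(f)}.$$

The second result applies to all efficient algorithms. For constant $q\in(0,1/2]$, let $\mathrm{PC}(q)$ be the following hypothesis. For each fixed $\xi\in(0,1/2)$, no randomized polynomial-time algorithm finds a clique of size $\lceil n^{1/2-\xi}\rceil$ planted in $G(n,q)$ with probability at least $1/2$ for all large $n$.

**Theorem 4.** *Fix $\gamma<1$ and $0<\epsilon<\alpha\le1/2$. Let $d=\lceil s^{1/\alpha}\rceil$ and $p=d^{-\epsilon}$. Suppose that, for all large $s$, a polynomial-time algorithm recovers $J$ with probability at least $2/3$ for every $M^*\in\mathcal M(d,s,\gamma,1)$. Then $\mathrm{PC}(q)$ is false for a constant $q=q(\epsilon)$. If $\gamma\le\epsilon/10$, then $\mathrm{PC}(1/2)$ is false.*

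These two theorems are proved in Appendices D and E.

**Conditions on $p$.** As $p\to0$, the locality in Theorem 3 matches the exponent in Theorem 2 up to a constant. The instances in Theorem 4 are statistically solvable by Theorem 2, and ordinary PCA solves them when $p=1$. Missing entries alone therefore create a statistical–computational gap, assuming planted clique.

## 4 Concluding Remarks

The zero-filled SDP can require all but an $O(s^2/d)$ fraction of the entries, although every constant fraction suffices in polynomial time. The SDP lower bound is unconditional. The computational lower bounds are either conditional or restricted. In particular, when $p\to0$ more slowly than every power of $d$, we prove a bound only for local statistics. A planted clique reduction in that range remains open.

## Appendix A. Proof of Theorem 1

Put $b=2/\gamma$, $\kappa=\gamma\tau/4$ and $D(x)=\min\{\|x-u\|_2,\|x+u\|_2\}$. We use two lemmas throughout. The first is proved in F.1.

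**Lemma 1.** *Let $M^*\in\mathcal M(d,s,\gamma,\tau)$ and $s\ge2/\gamma$.*

*(i) We have $\gamma s/2\le\lambda_1\le s$ and $\|u\|_\infty\le b/\sqrt s$. Also, $\lambda_1|u_i|\ge2\kappa\sqrt s$ for $i\in J$.*

*(ii) Every unit vector $x$ satisfies $\lambda_1-x^\top M^*x\ge\gamma sD(x)^2/2$. If $x$ is $s$-sparse, then also $\lambda_1-x^\top M^*x\le3sD(x)^2$.*

**Lemma 2** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $E$ be symmetric of order at most $d$, with independent centered entries on and above the diagonal. Suppose $|E_{ij}|\le L$ and $\max_i\sum_j\mathbb EE_{ij}^2\le V$. With probability at least $1-d^{-6}$,*
$$\|E\|_2\le C_0\big(\sqrt V+L\sqrt{\log d}\big),$$
*where $C_0\ge1$ is universal.*

**Part (a).** Let $n=d-s$, $\nu=p(1-p)$ and $E_{ij}=(\delta_{ij}-p)N_{ij}$ for $i,j\in J^c$. Since $\nu n\ge\log d$, Lemma 2 gives $\|E\|_2\le L:=2C_0\sqrt{\nu n}$. Hence $X=(I+E/L)/n$, padded with zeros, is feasible. Define

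$$S=\sum_{i,j\in J^c}\Big(M_{ij}E_{ij}-\frac\beta4|E_{ij}|\Big).$$

Using $\|N\|_{1,1}\le n\|N\|_F$, we obtain

$$\mathbb ES=\nu\Big(\|N\|_F^2-\frac\beta2\|N\|_{1,1}\Big)\ge\frac{\nu\beta^2n^2}{2}.$$

Each summand is at most $2|E_{ij}|$ in absolute value, so $\mathrm{Var}(S)\le8\nu n^2$. By Chebyshev's inequality, $S\ge\nu\beta^2n^2/4$ with probability $1-O(1/d)$.

For every $\rho\le\beta/4$, the objective at $X$ is then at least

$$-2+\frac S{nL}\ge-2+\frac{\beta^2\sqrt{\nu n}}{8C_0}>s.$$

A feasible matrix with diagonal support in $J$ vanishes outside $J\times J$. Its objective is at most $\|M_{J,J}\|_2\le s$, so it is not optimal.

For $\rho>\beta/4$, off-diagonal entries in $J\times J$ cannot contribute positively. A feasible matrix supported there has objective at most $\max_{i\in J}M_{ii}-\rho$. Some $e_ie_i^\top$ attains this value. Thus, if an optimizer has $\hat J=J$, another has $|\hat J|=1$.

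**Part (b).** Fix a sufficiently small $\eta=\eta(\gamma,\tau)$, and now let $E=M-pM^*$. For suitable $c$ and $C$, we have $\rho\le\eta$, and Lemma 2 and Hoeffding's inequality give

$$\|E\|_2\le\eta s,\qquad\|Eu\|_\infty\le\eta\sqrt s$$

with probability $1-O(1/d)$.

Let $z=\mathrm{sign}(u_J)$ and $G=M_{J,J}-\rho zz^\top$, so that $\|G-pM^*_{J,J}\|_2\le2\eta s$. Let $(\mu,x)$ be a leading eigenpair of $G$. Pad $x$ with zeros and choose its sign so that $x^\top u\ge0$. Then

$$\mu\ge p\lambda_1-2\eta s>0,\qquad p(\lambda_1-x^\top M^*x)\le4\eta s.$$

Lemma 1 gives $D(x)^2\le16\eta/\gamma$. For $i\in J$,

$$
|\mu x_i-p\lambda_1u_i|=\big|(G(x-u)_J)_i+(Eu)_i-\rho z_i\|u\|_1\big|\le2\sqrt s\,(D(x)+\eta)<\kappa\sqrt s .
$$

Since $p\lambda_1|u_i|\ge\kappa\sqrt s$, we conclude that $\mathrm{sign}(x_J)=z$.

Define a symmetric $Z$ by $Z_{J,J}=zz^\top$, $Z_{J^c,J}=M_{J^c,J}/\rho$ and $Z_{J^c,J^c}=0$. Then $\|Z\|_{\max}\le1$, and $M-\rho Z$ is block diagonal with blocks $G$ and $M_{J^c,J^c}$. Both $\lambda_2(M^*_{J,J})$ and $\lambda_1(M^*_{J^c,J^c})$ are at most $\lambda_2$. Hence all eigenvalues of $M-\rho Z$ but one are at most $p\lambda_2+2\eta s<\mu$.

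Every feasible $X$ has objective at most $\langle M-\rho Z,X\rangle\le\mu$. Equality in the last step forces $X=xx^\top$, and this matrix attains the objective $\mu$. ∎

## Appendix B. Proof of Corollary 1

Here $\lambda_1=s/5$, $\lambda_2=2$ and $u=\mathbf 1_J/\sqrt s$. So the matrix lies in $\mathcal M(d,s,1/6,1)$, and Theorem 1(b) gives the first claim.

For the second, let $v_J$ and $v_{J^c}$ be the values of (1) on the two diagonal blocks. The proof of Theorem 1(a), with $\beta=4/5$, gives $v_{J^c}>s\ge v_J$ for all $\rho\le1/5$. Some diagonal entry in $J^c$ is observed with probability $1-O(1/d)$. For $\rho>1/5$, we then have $v_{J^c}\ge1-\rho>1/5-\rho\ge v_J$.

Since $M$ is block diagonal, every feasible $X$ has objective at most $\mathrm{tr}(X_{J,J})v_J+\mathrm{tr}(X_{J^c,J^c})v_{J^c}$. Every optimizer therefore has $X_{J,J}=0$. ∎

## Appendix C. Proof of Theorem 2

We first split the data into independent parts. Retain each observed pair $\{i,j\}$ with probability $(1-e^{-p})/p$. Give each retained pair a unit-rate Poisson process on $[0,p]$, conditioned to be nonempty. Unconditionally, all pairs now carry independent unit-rate Poisson processes, and $M^*_{ij}$ is known whenever its pair has an arrival. Disjoint time intervals are independent. An interval of length $h\le1$ gives a Bernoulli mask of rate $1-e^{-h}\in[h/2,h]$.

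The following completion step is proved in F.2.

**Proposition 1.** *Suppose that $\|M^*\|_{\max}\le1$, $M^*\preceq sI$ and $s\ge\log d$. From an interval of length $h_*\le1$, one can compute in polynomial time a symmetric $\hat M$ with $\|\hat M\|_{\max}\le1$ such that, with probability $1-O(d^{-4})$,*
$$\|\hat M-M^*\|_{2,\infty}^2\le C_1s^2/h_* .$$
*The constant $C_1$ is universal.*

Divide $[0,p]$ into six equal intervals. Their masks $\delta^{(1)},\dots,\delta^{(6)}$ have rate $q=1-e^{-p/6}$. Put $Y^{(k)}=\delta^{(k)}\circ M^*/q$, and set

$$t=\lceil C_2q^{-1}\log(2/q)\rceil,\qquad r_0=\eta^2qs^2 .$$

We choose $\eta\le\kappa/2$ small, then $C_2$ large, and finally the constant in Theorem 2 large. In particular, $bt\le s$ and $r_0\ge8s$.

Let $\mathcal V$ be the set of $s$-sparse vectors with $\ell_\infty$ norm at most $b/\sqrt s$. Projection onto $\mathcal V$ keeps the $s$ entries of largest magnitude and clips them.

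**Algorithm.**

1. Compute $\hat M$ from the first interval by Proposition 1. Write $R=M^*-\hat M$, which is known on all observed pairs.
2. For each *seed* $g\in\{0,\pm1\}^d$ with at most $2t$ nonzero entries, form $S_g=\{i:|(Y^{(2)}g)_i|\ge\kappa t\}$.
3. Form $T_g=\{i\in S_g:\sum_{j\in S_g}\delta^{(3)}_{ij}R_{ij}^2\le2qr_0\}$, and discard $g$ if this set is empty.
4. Let $y$ be a unit leading eigenvector of $(\hat M+\delta^{(4)}\circ R/q)_{T_g,T_g}$, padded with zeros. Project it onto $\mathcal V$. If the projection has norm at least $1/2$, normalize it to obtain a candidate $x_g$.
5. Let $\hat x$ be a candidate maximizing $x^\top Y^{(5)}x$.
6. Output $\{i:|(Y^{(6)}\hat x)_i|\ge\kappa\sqrt s\}$.

There are at most $(2d+1)^{2t}$ seeds, which gives the running time. Correctness rests on two further lemmas, proved in F.3 and F.4.

**Lemma 3.** *Let $x$ be a fixed unit vector with $\|x\|_\infty\le2b/\sqrt s$, and let $Y$ be any $Y^{(k)}$. Then*
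$$\Pr\{\|(Y-M^*)x\|_\infty>\eta\sqrt s\}\le2de^{-c\eta^2qs},$$
$$\Pr\{|x^\top(Y-M^*)x|>\eta s\}\le2e^{-c\eta^2qs^2}.$$

**Lemma 4.** *Put $r_i(g)=\sum_{j\in S_g}R_{ij}^2$ and $J_g=\{i\in J\cap S_g:r_i(g)\le r_0\}$. With probability $1-O(1/d)$ over the first two intervals, some seed satisfies $\|u_{J\setminus J_g}\|_2\le\eta$.*

Condition on the first two intervals and fix such a seed.

**Step 3.** The sum tested for row $i$ has independent terms in $[0,4]$ and mean $qr_i(g)$. By Chernoff's bound, a row of $S_g$ with $r_i(g)\le r_0$ is removed with probability at most $e^{-qr_0/12}$. A row with $r_i(g)>4r_0$ is kept with probability at most $e^{-qr_0/8}$. Since $qr_0=(\eta qs)^2$, with probability $1-O(1/d)$,

$$J_g\subseteq T_g,\qquad r_i(g)\le4r_0\quad\text{for all }i\in T_g .$$

**Step 4.** Condition also on the third interval. The matrix in this step differs from $M^*_{T_g,T_g}$ by the entries $(\delta^{(4)}_{ij}/q-1)R_{ij}$. By Lemma 2, the difference has spectral norm at most

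$$C_0\big(\sqrt{4r_0/q}+2\sqrt{\log d}/q\big)\le3C_0\eta s .$$

The normalized restriction $u'$ of $u$ to $T_g$ has $D(u')\le2\eta$. Comparing $y$ with $u'$ and using Lemma 1(ii) gives

$$\lambda_1-y^\top M^*y\le12\eta^2s+6C_0\eta s,\qquad D(y)^2\le36C_0\eta/\gamma .$$

Both $u$ and $-u$ lie in $\mathcal V$, so projection at most doubles $D$. For small $\eta$, the projection therefore has norm at least $1/2$. Normalization at most doubles $D$ again, so $D(x_g)\le4D(y)$.

**Step 5.** The candidates are independent of the fifth interval, and there are at most $(2d+1)^s$ of them. By Lemma 3 and a union bound, all satisfy $|x^\top(Y^{(5)}-M^*)x|\le\eta s$ with probability $1-O(1/d)$. Lemma 1(ii) then gives

$$D(\hat x)^2\le\frac2\gamma\big(3D(x_g)^2+2\eta\big)\le C'\eta/\gamma^2,$$

where $C'$ is universal.

**Step 6.** Apply Lemma 3 to $\hat x$ and the last interval. For the appropriate sign, with probability $1-O(1/d)$,

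$$\|Y^{(6)}\hat x\mp\lambda_1u\|_\infty\le\eta\sqrt s+\|\hat x\mp u\|_1\le\eta\sqrt s+\sqrt{2s}\,D(\hat x)<\kappa\sqrt s .$$

By Lemma 1(i), the output is $J$. ∎

## Appendix D. Proof of Theorem 3

Let $n=\lfloor c_\gamma s^2\rfloor\le d$, where $c_\gamma$ is small. Under both distributions, $M^*$ vanishes on the diagonal and outside $[n]\times[n]$.

Under $\mathbb Q$, the remaining entries above the diagonal are independent uniform signs. Under $\mathbb P$, choose a uniform $s$-subset $J\subseteq[n]$ and make two changes:

- Set $M^*_{J,J}=\mathbf 1\mathbf 1^\top-I$.
- Independently for each $i\in[n]\setminus J$, let $M^*_{i,J}$ be a uniform sign vector with sum zero.

**Part (a).** Let $W$ be $M^*$ with its $J\times J$ block set to zero, and let $u=\mathbf 1_J/\sqrt s$. Then $Wu=0$ and $M^*u=(s-1)u$. All other eigenvalues are at most $\|W\|_2$.

Lemma 2 bounds the off-support block by $O(\sqrt n)$. A uniform sign vector with sum zero can be generated by pairing its coordinates at random and giving each pair opposite random signs. Hence $y^\top W_{J^c,J}x$ is sub-Gaussian with variance proxy $2$ for all unit $x,y$. A union bound over two $1/4$-nets, in dimensions at most $n$, bounds the cross block by $O(\sqrt n)$ with probability $1-o(1)$. Both constants are universal. So $\|W\|_2\le(1-\gamma)s-1$ if $c_\gamma$ is small enough.

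**Part (b).** Accept $\mathbb P$ if the estimator outputs an $s$-subset of $[n]$ containing no observed entry $-1$. The set $J$ passes this test. Under $\mathbb Q$, such a set exists with probability at most $n^s(1-p/2)^{\binom s2}=o(1)$.

**Part (c).** Data outside the off-diagonal pairs of $[n]$ are independent of the rest and have the same law under both distributions. Averaging them out preserves locality and both means, and does not increase the variance.

For each remaining pair $e$, the functions

$$1,\qquad M_e/\sqrt p,\qquad(\delta_e-p)/\sqrt{p(1-p)}$$

form an orthonormal basis under $\mathbb Q$. A $v$-local statistic is a combination of products of these functions that involve at most $v$ indices. A product with a factor of the third kind has mean zero under $\mathbb P$. Cauchy–Schwarz therefore gives

$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\mathrm{Var}_{\mathbb Q}(f)\sum_Hp^{|H|}a_H^2,\qquad a_H=\mathbb E_{\mathbb P}\prod_{e\in H}M^*_e.\tag{2}
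$$

Here $H$ ranges over nonempty edge sets whose vertex set $V(H)$ has size at most $v$. Our assumptions give $v\le s/2$.

Let $\omega_r$ be the expected product of $r$ distinct coordinates of a uniform sign vector $x$ with sum zero. The identity $\prod_i(1+zx_i)=(1-z^2)^{s/2}$ shows that $\omega_r=0$ for odd $r$. For $2\le2j\le s/2$, it gives

$$|\omega_{2j}|=\binom{s/2}{j}\Big/\binom s{2j}=\prod_{l=1}^j\frac{2l-1}{s-2l+1}\le\frac1{s-1}.$$

Given $J$, the product in $a_H$ has mean zero unless every edge of $H$ meets $J$. In that case its mean is $\prod_{i\in V(H)\setminus J}\omega_{\deg(i)}$. Also, $\Pr\{J\cap V(H)=U\}\le(s/n)^{|U|}$. Summing over $U$, with $m=|V(H)|$, yields

$$|a_H|\le\Big(\frac sn+\frac1{s-1}\Big)^m\le(A/n)^{m/2},$$

where $A$ depends only on $\gamma$. The sum in (2) is thus at most

$$\sum_{m=2}^{v}\frac{A^m}{m!}\Big((1+p)^{\binom m2}-1\Big)\le p\sum_{m=2}^v\frac{A^mm^2e^{pm^2/2}}{m!}.$$

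If $m\le1/p$, then $pm\le1$. If $1/p<m\le v$, then $pm\le\log(1/p)\le\log m$. In both cases $e^{pm^2/2}\le(em)^{m/2}$. The series $\sum_mA^mm^2(em)^{m/2}/m!$ converges, so the sum is $O(p)$. ∎

## Appendix E. Proof of Theorem 4

We use vertex replication and a mixture decomposition, as in Hajek et al. (2015). The additional requirement is that the noiseless matrix have an exactly sparse leading eigenvector. We meet it by using blocks with constant row sums.

**Parameters.** Let $\xi=\epsilon/12$ and $t=\lceil4/\epsilon\rceil$. For the first claim take $(\theta,q)=(1,2^{-t-1})$, and for the second take $(\theta,q)=(1/(2t),1/2)$. In both cases,

$$\theta>\gamma,\qquad q(1+\theta)^t<1.$$

The input is $G(n,q)$ with a planted clique $K$ of size $k=\lceil n^{1/2-\xi}\rceil$. Let $\ell$ be the least multiple of $4t$ that is at least $n^{3\xi}$, and put $s=k\ell$. Then $d$ is polynomial in $n$. For large $n$, we have $d\ge s^2\ge n\ell$ and $p\ell^2=O(n^{-\epsilon/2})$.

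**The target matrix.** Let $P$ and $Q$ be uniform on the vectors in $\{\pm1\}^{\mathbb Z_\ell}$ with sums $\theta\ell$ and $0$, respectively. Independently for $a<a'$, draw $x^{aa'}$ from $P$ if $a,a'\in K$, and from $Q$ otherwise. On the index set $[n]\times\mathbb Z_\ell$, set

$$M^*_{(a,i),(a',j)}=M^*_{(a',j),(a,i)}=x^{aa'}_{i+j}.$$

Set the diagonal blocks to zero and pad with zeros to order $d$. Before padding,

$$M^*=\theta\big(\mathbf 1_K\mathbf 1_K^\top-\mathrm{diag}(\mathbf 1_K)\big)\otimes\mathbf 1\mathbf 1^\top+W,$$

where every block of $W$ has zero row and column sums.

Given $K$, the matrix $W$ is a sum of independent centered matrices, one for each pair $a<a'$, each of norm at most $2\ell$. The expected square of a block is $\ell\,\mathrm{Cov}(x^{aa'})\preceq2\ell I$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$\Pr\{\|W\|_2\ge z\}\le2n\ell\exp\Big(-\frac{z^2/2}{2n\ell+2\ell z/3}\Big).$$

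Hence $\|W\|_2=O(\sqrt{n\ell\log n}+\ell\log n)=o(s)$ with probability $1-o(1)$.

The indicator of $J=K\times\mathbb Z_\ell$ is an exact eigenvector, with eigenvalue $\theta(k-1)\ell$. Every other eigenvalue is at most $\|W\|_2$. Thus $M^*\in\mathcal M(d,s,\gamma,1)$ with probability $1-o(1)$.

**Simulating the observation.** Draw the mask $\delta$, and abort if any off-diagonal block has more than $t$ observed entries. This has probability at most $n^2(p\ell^2)^{t+1}=o(1)$.

Otherwise, block $(a,a')$ reveals a set $I$ of at most $t$ coordinates of $x^{aa'}$. For every sign pattern $\sigma$ on $I$, the marginals satisfy

$$P_I(\sigma)\le\Big(\frac{(1+\theta)\ell}{2(\ell-t)}\Big)^{|I|},\qquad Q_I(\sigma)\ge\Big(\frac{\ell/2-t}{\ell}\Big)^{|I|}.$$

So $qP_I\le Q_I$ for large $n$. Draw the revealed coordinates from $P_I$ if $\{a,a'\}$ is an edge of the input graph, and from $(Q_I-qP_I)/(1-q)$ otherwise.

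Given $K$ and $\delta$, the blocks are independent, with law $P_I$ inside the clique and $Q_I$ elsewhere. This is exactly the law of the observed entries of the target matrix, which is independent of $\delta$. The assumed algorithm therefore returns $J$, and hence $K$, with probability at least $2/3-o(1)$. ∎

## Appendix F. Other Proofs

### F.1 Proof of Lemma 1

Bounded entries give $\lambda_1\le\|u\|_1^2\le s$. For $i\notin J$, we have $e_i\perp u$, so $\lambda_2\ge M^*_{ii}\ge-1$. Thus $\lambda_1\ge\gamma s-1\ge\gamma s/2$. The rest of (i) follows from $\lambda_1|u_i|=|(M^*u)_i|\le\sqrt s$ and Definition 1.

For (ii), the spectral gap gives

$$\lambda_1-x^\top M^*x\ge\gamma s\big(1-(x^\top u)^2\big)\ge\gamma sD(x)^2/2.$$

For the upper bound, choose $w=x\mp u$ with $\|w\|_2=D(x)$. Since $w$ is $2s$-sparse,

$$\lambda_1-x^\top M^*x=w^\top(\lambda_1I-M^*)w\le s\|w\|_2^2+\|w\|_1^2\le3sD(x)^2.\qquad∎$$

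### F.2 Proof of Proposition 1

Foygel and Srebro (2011) give related bounds on the average squared error, with logarithmic factors. Polynomial running time in Theorem 2 relies on a bound for every row with no such factor. We use the online regression analysis of Cesa-Bianchi et al. (1996), with a clipped update as in Kakade et al. (2011). Each residual is corrected with fresh samples, as in Gross (2011).

Let $\mathcal C=\{A=A^\top:\|A\|_{\max}\le1,\ A\preceq sI\}$. This convex set contains $M^*$.

**Lemma 5.** *Let $h\le1$ and $\varepsilon\ge s/h$. Suppose $A\in\mathcal C$ satisfies $\|A-M^*\|_2\le\varepsilon$. From two fresh intervals of length $h$, one can compute in polynomial time $A'\in\mathcal C$ such that, with probability $1-O(d^{-5})$,*
$$\|A'-M^*\|_{2,\infty}\le C_3\sqrt{s\varepsilon},\qquad\|A'-M^*\|_2\le C_3\sqrt{s\varepsilon/h}.$$
*The constant $C_3\ge1$ is universal.*

*Proof.* **A linear model for each row.** Put $K=sI-M^*$, $\hat K=sI-A$ and $G=\hat K+\varepsilon I$. Then $0\preceq K\preceq G$. The known vectors $\phi_j=\hat K^{1/2}e_j$ satisfy $\|\phi_j\|_2^2\le2s$.

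Fix a row $i$. Let $a=-G^{-1}Ke_i$, $w^*=\hat K^{1/2}a$ and $r=\varepsilon a$. For $j\ne i$,

$$M^*_{ij}=(Ga)_j=\langle w^*,\phi_j\rangle+r_j .$$

Since $K^{1/2}G^{-1}K^{1/2}\preceq I$,

$$\|w^*\|_2^2+\|r\|_2^2/\varepsilon=a^\top Ga\le K_{ii}\le2s.$$

In particular, $|r_j|\le1+2s\le3s$ for $j\ne i$. Define $\psi_j=\min\{2r_j^2,4|r_j|\}$ for these $j$. Then $\psi_j\le12s$ and $\sum_j\psi_j\le4s\varepsilon$.

**Online regression.** Start from $w=0$ and run through the first interval. At each time, predict $M^*_{ij}$ by clipping $\langle w,\phi_j\rangle$ to $[-1,1]$. Let $\Delta_j\in[-2,2]$ be $M^*_{ij}$ minus this prediction. At an arrival of $\{i,j\}$ with $j\ne i$, replace $w$ by $w^+=w+\Delta_j\phi_j/(2s)$.

Because $|M^*_{ij}|\le1$, we have $\Delta_j(M^*_{ij}-\langle w,\phi_j\rangle)\ge\Delta_j^2$. Therefore

$$
\begin{aligned}
2s\big(\|w-w^*\|_2^2-\|w^+-w^*\|_2^2\big)&\ge2\Delta_j\langle w^*-w,\phi_j\rangle-\Delta_j^2\\
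&\ge\Delta_j^2-2|\Delta_j||r_j|\ \ge\ \Delta_j^2/2-\psi_j .
\end{aligned}
$$

Summing over arrivals gives

$$\sum_{\rm arr}\Delta_j^2\le8s^2+2\sum_{\rm arr}\psi_j.\tag{3}$$

Since $e^z-1\le2z$ on $[0,1]$, the Poisson moment generating function gives

$$\mathbb E\exp\Big(\sum_{\rm arr}\frac{\psi_j}{12s}\Big)\le\exp\Big(2h\sum_j\frac{\psi_j}{12s}\Big).$$

So, with probability at least $1-d^{-6}$,

$$\sum_{\rm arr}\psi_j\le8hs\varepsilon+72s\log d.\tag{4}$$

The processes $f_j=\Delta_j^2/4$, evaluated just before each time, are predictable and lie in $[0,1]$. By the exponential martingale for Poisson processes,

$$\mathbb E\exp\Big(\int_0^h\sum_{j\ne i}(1-e^{-f_j})\,dt-\sum_{\rm arr}f_j\Big)=1.$$

Using $1-e^{-z}\ge z/2$ on $[0,1]$, we obtain, with probability at least $1-d^{-6}$,

$$\int_0^h\sum_{j\ne i}\Delta_j^2\,dt\le2\sum_{\rm arr}\Delta_j^2+48\log d.\tag{5}$$

Let column $i$ of $F$ hold the time-averaged predictions, with $F_{ii}=0$. Recall that $s\log d\le s^2\le hs\varepsilon$. By (3)–(5) and Jensen's inequality, this column has squared error at most $384s\varepsilon+1$. A union bound over $i$ gives

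$$\|F-M^*\|_{2,\infty}\le20\sqrt{s\varepsilon}.$$

**Correcting the residual.** Let $B$ minimize $\|B-F\|_{2,\infty}$ over $\mathcal C$. Then $\|B-M^*\|_{2,\infty}\le40\sqrt{s\varepsilon}$. The second interval has a mask $\delta'$ of rate $q'\ge h/2$. Put $\tilde B=B+\delta'\circ(M^*-B)/q'$. By Lemma 2,

$$\|\tilde B-M^*\|_2\le C_0\big(40\sqrt{2s\varepsilon/h}+4\sqrt{\log d}/h\big)\le61C_0\sqrt{s\varepsilon/h}.$$

Finally, let $A'$ minimize $\|A'-B\|_{2,\infty}+\sqrt h\,\|A'-\tilde B\|_2$ over $\mathcal C$. The value at $M^*$ is $O(\sqrt{s\varepsilon})$, so the triangle inequality gives both claims. ∎

To prove Proposition 1, let $m=\lceil\log_2\log_2d\rceil$ and

$$h_k=2^{-k-1}h_*,\qquad\varepsilon_k=4C_3^2\,2^{2^k}s/h_k .$$

Start from $A=0$, whose error is at most $d\le\varepsilon_m$. Apply Lemma 5 with $(h_k,\varepsilon_k)$ for $k=m,m-1,\dots,1$. The identity $C_3\sqrt{s\varepsilon_k/h_k}=\varepsilon_{k-1}$ maintains its hypothesis, and the total length used is $2\sum_{k\ge1}h_k\le h_*$. The last output satisfies

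$$\|\hat M-M^*\|_{2,\infty}^2\le C_3^2s\varepsilon_1=64C_3^4s^2/h_*.\qquad∎$$

### F.3 Proof of Lemma 3

Each coordinate of $(Y-M^*)x$ is a sum of independent centered terms bounded by $2b/(q\sqrt s)$, with total variance at most $1/q$. The quadratic form is a sum over $i\le j$ of independent centered terms bounded by $8b^2/(qs)$, with total variance at most $2/q$. Both claims follow from Bernstein's inequality. ∎

### F.4 Proof of Lemma 4

Write $Y=Y^{(2)}$. By Proposition 1, Lemma 3 and Chernoff's bound, with probability $1-O(1/d)$,

$$\|R\|_{2,\infty}^2\le C_1s^2/q,\qquad\|Yu-\lambda_1u\|_\infty\le\kappa\sqrt s/2,\qquad\max_i\sum_{j\in J}\delta^{(2)}_{ij}\le2qs .$$

Fix data with these properties. We find a seed by the probabilistic method. Independently for each $j$, let $g_j=\mathrm{sign}(u_j)$ with probability $t|u_j|/\sqrt s\le bt/s\le1$, and let $g_j=0$ otherwise.

Then $\mathbb E(Yg)=tYu/\sqrt s$. By Lemma 1(i), its coordinates have magnitude at least $3\kappa t/2$ on $J$ and at most $\kappa t/2$ off $J$. Each $(Yg)_i$ has variance at most $(bt/s)(2qs)/q^2=2bt/q$, and its centered summands are bounded by $1/q$. By Bernstein's inequality, each index lies in the symmetric difference of $S_g$ and $J$ with probability at most

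$$\zeta=2\exp\big(-\kappa^2qt/(18b)\big).$$

The columns in $J$ contribute at most $4s\le r_0/2$ to $r_i(g)$. The other columns contribute at most $\zeta C_1s^2/q$ in expectation. By Markov's inequality, for each $i\in J$,

$$\Pr\{i\notin J_g\}\le\zeta\Big(1+\frac{2C_1}{\eta^2q^2}\Big)\le\frac{\eta^2}4,$$

where the last step holds once $C_2$ is large.

It follows that $\|u_{J\setminus J_g}\|_2\le\eta$ with probability at least $3/4$. The expected number of nonzero entries of $g$ is $t\|u\|_1/\sqrt s\le t$, so there are at most $2t$ of them with probability at least $1/2$. Some $g$ therefore has both properties. ∎
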